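# Acyclic MinReg: Near-Optimal Guarantees for Learning Legal Regulatory Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The MinReg algorithm of Pe'er, Tanay and Regev selects $k$ regulators whose utility is within a factor $\alpha+1$ of the optimum, provided the utility is $\alpha$-modular. Later work on greedy selection lowers this factor to $1/(1-e^{-1/\alpha})$. Both bounds concern a graph that may contain cycles, and so need not be a Bayesian network. Under the same hypothesis, we give a randomized polynomial time algorithm that returns an *acyclic* network. Up to an arbitrarily small error, its expected score is within a factor $\alpha+\frac12+\frac1{2\alpha}$ of the optimum that allows cycles, and its regulator set also attains the ratio $1-e^{-1/\alpha}$ for the utility. Removing cycles from the output of MinReg can instead leave a factor approaching $2\alpha$. Our factor is optimal at $\alpha=1$ and, unless NP = RP, within an additive $1/(2\alpha)$ of optimal for every $\alpha$.

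**Keywords:** Bayesian networks, structure learning, acyclicity, approximate submodularity, approximation algorithms

## 1. Introduction

A regulatory network explains the expression of many genes through a few regulators. Pe'er et al. (2006) modeled it as a Bayesian network with at most $k$ regulators and at most $d$ parents per gene. They measure a regulator set by its *utility* $F$, the score obtained when every gene independently takes its best parents from the set. Their Theorem 3.1 shows that if $F$ is monotone and $\alpha$-modular, meaning that synergy raises marginal utilities by at most a factor $\alpha$, then the greedy MinReg algorithm obtains at least $1/(\alpha+1)$ of the optimal utility OPT.

How much of this theorem can be improved? The analysis of Das and Kempe (2011) raises the ratio to $1-e^{-1/\alpha}$. This ratio is also known under matroid constraints (see Fu et al., 2026, and the references there), and it is optimal in the oracle model for the larger class of weakly submodular functions (Harshaw et al., 2019). We show below that it is NP-hard to exceed for regulator selection itself, even with $d=2$.

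There remains a more basic weakness. Independently chosen parents can form cycles, in which case the utility is not the score of a Bayesian network. Pe'er et al. set this issue aside because its effect was small in their application, and the later bounds do not address it. Neither does work on two-stage submodular maximization, which has an objective of the same form (Balkanski et al., 2016; Stan et al., 2017). Ziegler (2008) approximates acyclic networks without a limit on the number of regulators, with a ratio that decays with $d$. Guarantees for selecting ordered sets likewise decay with the degrees of an underlying graph (Tschiatschek et al., 2017; Mitrovic et al., 2018). We know of no earlier guarantee for acyclic regulation graphs that depends on $\alpha$ alone.

In this paper we obtain an acyclic network of expected score at least $(\rho(\alpha)-\varepsilon)\mathrm{OPT}$, where

$$\frac1{\rho(\alpha)}\le \alpha+\frac12+\frac1{2\alpha}\quad(\alpha\ge1),\qquad \rho(\alpha)=\frac1\alpha-\frac1{2\alpha^2}\quad\Big(\alpha\ge1+\frac1{\sqrt2}\Big).$$

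The hypothesis and the benchmark are those of the original theorem. The regulator set of the same run has expected utility at least $(1-e^{-1/\alpha}-\varepsilon)\mathrm{OPT}$. Table 1 compares the factors. Pe'er et al. measured values of $\alpha$ near 1.2 and worked with $\alpha=2$.

| Approximation factor | Acyclic | $\alpha=1$ | $\alpha=1.2$ | $\alpha=2$ | $\alpha=5$ |
|---|---|---|---|---|---|
| Pe'er et al. (2006) | no | 2 | 2.2 | 3 | 6 |
| Das and Kempe (2011) | no | 1.582 | 1.769 | 2.542 | 5.517 |
| MinReg with optimal cycle removal (Section 4.1) | yes | $\ge2$ | $\ge2.4$ | $\ge4$ | $\ge10$ |
| **Theorem 3.1** | **yes** | **2** | **2.099** | **2.667** | **5.556** |
| Lower bound (Sections 4.2 and 4.3) | yes | 2 | 2.095 | 2.541 | 5.516 |

Table 1: Worst case factors relative to OPT, omitting $\varepsilon$. Smaller is better.

## 2. Regulation Model

Let $\mathcal X$ be a set of $n$ variables and $\mathcal C\subseteq\mathcal X$ a set of candidate regulators, with $1\le k\le|\mathcal C|$. A variable $X$ with parents $\mathbf P\subseteq\mathcal C\setminus\{X\}$ receives a local score $Score(X;\mathbf P)$. Scores are measured relative to the empty network, so $Score(X;\emptyset)=0$.

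**Definition 1** *A* legal regulation graph $\mathcal G$ *is an acyclic directed graph on $\mathcal X$ in which each parent set $\mathbf{Pa}_X\subseteq\mathcal C$ has size at most $d$, and the union of the parent sets has size at most $k$. Its score is $\mathrm{score}(\mathcal G)=\sum_X Score(X;\mathbf{Pa}_X)$.*

### 2.1 Optimization Problem

**Definition 2** (Pe'er et al., 2006) *The* utility *of $\mathbf R\subseteq\mathcal C$ is*

$$F(\mathbf R)=\sum_{X\in\mathcal X}f_X(\mathbf R),\qquad f_X(\mathbf R)=\max_{\mathbf P\subseteq\mathbf R\setminus\{X\},\ |\mathbf P|\le d}Score(X;\mathbf P).$$

*We write $\mathrm{OPT}=\max_{|\mathbf R|\le k}F(\mathbf R)$ and $F(c\mid\mathbf R)=F(\mathbf R\cup\{c\})-F(\mathbf R)$.*

Our task is to find a legal regulation graph of high score. No legal graph scores more than OPT, so a guarantee relative to OPT also holds relative to the best legal graph.

Each $f_X$ is monotone, vanishes on the empty set, and does not depend on whether $X\in\mathbf R$. These are the only properties of the individual functions that we use. In particular, synergy at a single target may be unbounded.

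Any ordering of a set $\mathbf R$ determines an acyclic graph. We place the variables outside $\mathbf R$ last, and give every variable its best parents among the members of $\mathbf R$ that precede it. We call this the *graph of the ordering*. Its score lies between $0$ and $F(\mathbf R)$.

## 3. Acyclic MinReg Learning Algorithm

A regulator placed early in the ordering serves many targets but has few possible parents. To balance these effects, we first compute a probability of selection for each candidate.

**Definition 3** *For $x\in[0,1]^{\mathcal C}$, let $\mathbf R(x)$ contain each $c$ independently with probability $x_c$. The* multilinear extension *of $F$ is $\bar F(x)=\mathbb E F(\mathbf R(x))$. It is affine in each coordinate, with $\partial_c\bar F(x)=\mathbb E F(c\mid\mathbf R(x)\setminus\{c\})\ge0$. We write $x\wedge\tau$ for the vector with coordinates $\min(x_c,\tau)$, and $u_+$ for $\max(u,0)$.*

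The algorithm (Figure 1) raises one probability at a time. It ranks a candidate by the smallest marginal utility seen for it so far, over all truncations $y\wedge\tau$ of the vectors visited, discounted by the probability that it is still unselected. A single random number then determines both whether the candidate is selected and where it is placed.

Given $0<\varepsilon<1$ and the synergy bound $\alpha$ defined below, set

$$\eta=\frac1{\lceil8/\varepsilon\rceil},\quad k_0=\frac2{\eta^2}\ln\frac{2\alpha}\eta,\quad h=\frac{\eta}{\lceil\alpha|\mathcal C|\rceil},\quad b=(1-\eta)k,\quad M=\max_{c}F(\{c\}).$$

The *grid* is $\{0,h,2h,\dots,1\}$. The number of steps, $N=b/h$, is an integer.

```
Acyclic MinReg
If k < k0
    Find a set of size at most k and utility OPT by enumeration
    Let y be its indicator vector
Otherwise
    Set y_c = 0 and w_c = F({c}) for every candidate c
    Repeat N times
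        For every candidate c and grid point τ
            Compute an estimate e of ∂_c F̄(y ∧ τ), to within hM
            Set w_c = min(w_c, (e − hM)_+)
        Among candidates with y_c < 1, choose c of largest
            index (1 − y_c − h) w_c
        Increase y_c by h
Draw independent uniform times T_c in [0,1)
Set R = {c : T_c < y_c}; if |R| > k, replace R by the empty set
Order R by increasing T_c; return R and the graph of this ordering
```

Figure 1: The Acyclic MinReg algorithm.

Greedy ascent on the multilinear extension comes from Calinescu et al. (2011), and the factor $1-y_c$ also appears in the measured continuous greedy algorithm of Feldman et al. (2011). Random ordering is the standard approximation for maximum acyclic subgraph. What we add is the running minimum over truncations, the coupling of selection with position, and their analysis.

### 3.1 α-modularity and Performance Guarantees

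**Definition 4** (Lehmann et al., 2001) *For $\alpha\ge1$, $F$ is* $\alpha$-modular *if $F(c\mid\mathbf T)\le\alpha F(c\mid\mathbf S)$ for all $\mathbf S\subseteq\mathbf T$ and all $c$.*

This is Definition 6 of Pe'er et al. (2006), rearranged. Coupling the random sets gives

$$\partial_c\bar F(x')\le\alpha\,\partial_c\bar F(x)\qquad\text{whenever }x\le x'.\tag{1}$$

Our first lemma bounds the acyclic score in terms of $F$ alone.

**Lemma 5** *Fix $y\in[0,1]^{\mathcal C}$. Let $\mathbf R=\{c:T_c<y_c\}$ be ordered by the times $T_c$, with no restriction on its size. The graph of this ordering has expected score at least*

$$\Gamma(y)=\int_0^1\bar F(y\wedge\tau)\,d\tau.$$

**Proof:** Draw independent uniform times for the non-candidates as well, and put $\mathbf R_\tau=\{c:T_c<\min(y_c,\tau)\}$. Whether or not $X$ is selected, every member of $\mathbf R_{T_X}$ precedes it. So $X$ scores at least $f_X(\mathbf R_{T_X})$. For fixed $\tau$, the value $f_X(\mathbf R_\tau)$ depends only on times other than $T_X$. Hence $\mathbb E f_X(\mathbf R_{T_X})=\int_0^1\mathbb E f_X(\mathbf R_\tau)\,d\tau$. Now sum over $X$, noting that $\mathbf R_\tau$ is distributed as $\mathbf R(y\wedge\tau)$. ∎

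**Definition 6** *Let $\gamma=1/\alpha$ and $m(z)=z-z^2/2$. We define $\rho=\rho(\alpha)$ as the positive solution of*

$$\rho+\frac{\alpha-1}2(\rho+\gamma-1)_+^2=m(\gamma).\tag{2}$$

The left side is continuous, strictly increasing, and zero at $\rho=0$. So the solution is unique and $0<\rho\le m(\gamma)\le\frac12$. If $\alpha\ge1+1/\sqrt2$ then $m(\gamma)+\gamma\le1$, and therefore $\rho=m(\gamma)$.

The analysis uses the constants $\theta=1-\rho$ and $p=\min(1,\alpha\theta)$, both in $[\frac12,1]$, and the following functions on $[0,1]$:

$$\kappa(z)=1-z-(\alpha-1)(z-\theta)_+,\qquad K(z)=\int_0^z\kappa=m(z)-\frac{\alpha-1}2(z-\theta)_+^2,$$

$$V(z)=K(z)+(1-z)\kappa(z)-p(1-z)^2.$$

The weight $\kappa(z)$ will be the credit given to utility gained while a probability passes through $z$. Note that $K$ is concave and that (2) says $K(\gamma)=\rho$.

**Lemma 7**

1. *$V$ is nondecreasing on $[0,\gamma]$, with $V(0)=1-p$ and $V(\gamma)=\rho$. Moreover $V\ge\rho$ on $[\gamma,1]$, and $V'(z)\le(2p-1)(1-z)$ for $z\neq\theta$.*
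2. *$K(1)\ge\rho$, or equivalently $\alpha\rho^2\le\theta^2$.*
3. *$1/\rho\le\alpha+\frac12+\frac1{2\alpha}$.*

**Proof:** The equivalence in part 2 follows from $K(1)-\rho=(\theta^2-\alpha\rho^2)/2$. We have $V(0)=1-p$, $V(1)=K(1)$, and

$$V'(z)=(2p-1)(1-z)\ \text{ for }z<\theta,\qquad V'(z)=(2p-\alpha)(1-z)\ \text{ for }z>\theta.$$

Suppose $\theta<\gamma$. Then $p=\alpha\theta$ and $\kappa(\gamma)=(\alpha-1)\theta=p(1-\gamma)$, so $V(\gamma)=\rho$. Since $2p\ge\alpha$, the function $V$ is nondecreasing on all of $[0,1]$. Parts 1 and 2 follow.

Suppose $\theta\ge\gamma$. Then $p=1$ and $\kappa(\gamma)=1-\gamma$, so again $V(\gamma)=\rho$. Here $\rho=m(\gamma)$, so $\theta=1-\gamma+\gamma^2/2\ge(1-\gamma/2)^2$. Multiplying by $\theta\ge\gamma$ gives $\theta^2\ge\gamma(1-\gamma/2)^2=\alpha\rho^2$, which is part 2. Part 1 follows because $V$ is nondecreasing on $[0,\theta]$, is monotone on $[\theta,1]$, and has $V(1)\ge\rho$.

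For part 3, let $D=2\alpha^2+\alpha+1\ge4$ and $r=2\alpha/D$. Then

$$m(\gamma)-r=\frac{\alpha-1}{2\alpha^2D},\qquad r+\gamma-1=\frac{1+3\alpha^2-2\alpha^3}{\alpha D}\le\frac2{\alpha D}.$$

Thus $(r+\gamma-1)_+^2\le1/(\alpha^2D)$. The left side of (2), evaluated at $r$, is therefore at most $m(\gamma)$, and so $\rho\ge r$. ∎

The greedy rule will yield one upper bound on OPT for each threshold on the index. In the manner of dual fitting (Jain et al., 2003), we average these bounds with suitable weights. For $t\ge1$ define

$$W(t)=\min\{V(1-1/t),\rho\}.$$

By Lemma 7, $W$ is continuous and nondecreasing, $W(1)=1-p\ge0$, and $W'(t)\le(2p-1)/t^3$ except at finitely many points. Differentiation in $\mu$ verifies the identity

$$\int_1^\mu V(1-1/t)\,dt=\mu K(1-1/\mu)-p(1-1/\mu)\qquad(\mu\ge1).\tag{3}$$

Let $\nu$ be the measure on $[1,\infty)$ with $\nu([1,t])=W(t)$. Then

$$\int d\nu=\rho,\qquad\int t\,d\nu(t)=p\gamma.\tag{4}$$

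Indeed, if $\alpha>1$ then $W(t)=\rho$ for $t\ge t_0=1/(1-\gamma)$, and (3) gives $\int t\,d\nu=\rho t_0-\int_1^{t_0}W=p\gamma$. If $\alpha=1$ then $W$ is the constant $\rho=p=\frac12$, and (4) is immediate.

**Lemma 8** *Let $0\le y<1$, and let $g$ be a nonincreasing step function on $[0,y)$ with $(1-z)g(z)\ge1$ throughout. Then*

$$\int_0^y g(z)\kappa(z)\,dz\ \ge\ py+\int_0^y g(z)\,W\big((1-z)g(z)\big)\,dz.$$

**Proof:** On the region $0\le z<1$, $(1-z)\mu\ge1$, define

$$Q(z,\mu)=\mu K(z)-\int_{(1-z)\mu}^{\mu}W(t)\,dt-pz.$$

We first show that $Q$ is nondecreasing in $\mu$. With $t=(1-z)\mu\ge1$,

$$\partial_\mu Q=K(z)-W(\mu)+(1-z)W(t).$$

If $z\ge\gamma$, concavity and Lemma 7 give $K(z)\ge\rho\ge W(\mu)$, so $\partial_\mu Q\ge0$.

Now let $z<\gamma$ and put $q=2p-1\ge0$. Integrating the bound on $W'$ gives

$$W(\mu)-W(t)\le\frac{q\,m(z)}{t^2},\qquad W(t)\le\frac12-\frac q{2t^2}.$$

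Adding $z$ times the second inequality to the first,

$$W(\mu)-(1-z)W(t)\le\frac z2+\frac{qz(1-z)}{2t^2}\le m(z)-(1-p)z(1-z).$$

Hence $\partial_\mu Q\ge(1-p)z(1-z)-\frac{\alpha-1}2(z-\theta)_+^2$. This is nonnegative if $z\le\theta$. If $\theta<z<\gamma$, then $1-p=\alpha(\gamma-\theta)\ge\alpha(z-\theta)$ and $1-z\ge(\alpha-1)/\alpha$. So the first term is at least $(\alpha-1)(z-\theta)^2$, and again $\partial_\mu Q\ge0$.

On the boundary $\mu=1/(1-z)$, identity (3) gives $Q=\int_1^\mu[V(1-1/t)-W(t)]\,dt\ge0$. Thus $Q\ge0$ on the whole region.

Let $g$ take the value $\mu_i$ on $[z_{i-1},z_i)$, where $0=z_0<\dots<z_r=y$. We have $Q(0,\mu)=0$ and $\partial_zQ=\mu\kappa(z)-\mu W((1-z)\mu)-p$. The left side of the lemma minus its right side therefore equals

$$\sum_{i=1}^r\big[Q(z_i,\mu_i)-Q(z_{i-1},\mu_i)\big]=Q(z_r,\mu_r)+\sum_{i<r}\big[Q(z_i,\mu_i)-Q(z_i,\mu_{i+1})\big].$$

All these points lie in the region and $\mu_i\ge\mu_{i+1}$, so every term on the right is nonnegative. ∎

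**Lemma 9** *Let $y\in[0,1]^{\mathcal C}$ have $\sum_cy_c=b\le k$, and let $\lambda\ge0$. For each $c$, let $g_c$ be a nonincreasing step function on $[0,y_c)$ with $(1-z)g_c(z)\ge\lambda$. Put*

$$A(t)=\sum_c\int_0^{y_c}g_c(z)\,\mathbf 1\big[(1-z)g_c(z)\ge t\big]\,dz.$$

*If a real number $U$ satisfies $U\le A(t)+\alpha kt$ for all $t\ge\lambda$, then*

$$\sum_c\int_0^{y_c}g_c\kappa\ \ge\ \rho U-\lambda(k-b).$$

**Proof:** If $\lambda>0$, then every $y_c<1$. Apply Lemma 8 to each $g_c/\lambda$, sum over $c$, and use (4):

$$\sum_c\int_0^{y_c} g_c\kappa\ge p\lambda b+\int A(\lambda t)\,d\nu(t)\ge p\lambda b+\rho U-p\lambda k.$$

The claim follows since $p\le1$.

If $\lambda=0$, write each $g_c$ as a nonnegative combination of indicators of intervals $[0,z)$. Concavity, $K(0)=0$ and $K(1)\ge\rho$ give $K(z)\ge\rho z$. So the sum is at least $\rho A(0)\ge\rho U$. ∎

**Theorem 3.1:** If $F$ is $\alpha$-modular, then Acyclic MinReg returns a set $\mathcal R$ of at most $k$ candidates and a legal regulation graph $\mathcal G$ with regulators in $\mathcal R$, such that

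$$\mathbb E\,\mathrm{score}(\mathcal G)\ge(\rho(\alpha)-\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad\mathbb E F(\mathcal R)\ge(1-e^{-1/\alpha}-\varepsilon)\,\mathrm{OPT}.$$

For fixed $d$, $\alpha$ and $\varepsilon$, the running time is polynomial.

Acyclicity and the limit on regulators hold on every run, and the ratios do not depend on $d$, $k$ or $n$. For every $\alpha>1$, Lemma 7 gives $\rho(\alpha)>1/(\alpha+1)$. The acyclic network thus has a better guarantee than the one originally proved with cycles allowed.

**Proof:** Let $\mathbf O$ be a set of size at most $k$ with $F(\mathbf O)=\mathrm{OPT}$. If $M=0$ then $F$ vanishes, so assume $M>0$.

*Small $k$.* If $k<k_0$, we may take $\mathbf O$ to be the set found by enumeration, so $\mathcal R=\mathbf O$. Put $\varphi(\tau)=\bar F(\tau\mathbf 1_{\mathbf O})$, and let $s\ge0$ be the minimum of $\varphi'$ on $[0,\theta]$. By (1), $\varphi'\le\alpha s$ on $[\theta,1]$. Integration by parts and Lemma 7 give

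$$\Gamma(\mathbf 1_{\mathbf O})-\rho\,\mathrm{OPT}=\int_0^1(\theta-\tau)\varphi'(\tau)\,d\tau\ge\frac s2(\theta^2-\alpha\rho^2)\ge0.$$

Lemma 5 completes this case.

*The greedy steps.* Let $k\ge k_0$. Section 3.2 shows that all estimates are accurate with probability at least $1-\eta$. Until the last paragraph we fix a run of the loop in which they are. Put $\xi=\alpha h|\mathcal C|M$, so that $\alpha hkM\le\xi\le\eta\,\mathrm{OPT}$.

Let $y^j$ be the vector after step $j$, and let $y=y^N$. Step $j$ raises a coordinate $c_j$ from $z_j$ to $z_j+h$. Let $\mu_j$ be the value of $w_{c_j}$ at that choice, and let $I_j=(1-z_j-h)\mu_j$ be its index. Indices never increase and the eligible set only shrinks, so $I_1\ge\dots\ge I_N\ge0$. Set $\lambda=I_N$.

When the choice of step $j$ is made, every candidate satisfies $0\le w_c\le M$ and

$$\partial_c\bar F(y^{j-1}\wedge\tau)\ge w_c\quad\text{for all grid points }\tau,\tag{5}$$

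$$\partial_c\bar F(x)\le\alpha(w_c+2hM)\quad\text{for all }x\ge y^{j-1}.\tag{6}$$

The update rule gives (5). It also ensures that $w_c\ge\partial_c\bar F(x')-2hM$ for some $x'\le y^{j-1}$, and (1) then gives (6).

Starting at $y^{j-1}$, raise the coordinates in $\mathbf O$ to 1, one at a time. The final value of $\bar F$ is at least OPT. By the greedy choice, $(1-y^{j-1}_c)w_c\le I_j+hM$ for every $c$. Hence (6) yields

$$\mathrm{OPT}\le\bar F(y^{j-1})+\alpha kI_j+3\xi.\tag{7}$$

*The utility.* By (5) with $\tau=1$, step $j$ increases $\bar F$ by at least $h\mu_j\ge hI_j$. By (7), the quantity $D_j=\mathrm{OPT}-3\xi-\bar F(y^j)$ satisfies $D_j\le(1-\frac h{\alpha k})D_{j-1}$. Since $D_0\ge0$,

$$\bar F(y)\ge(1-e^{-(1-\eta)/\alpha})(\mathrm{OPT}-3\xi)\ge(1-e^{-1/\alpha}-4\eta)\,\mathrm{OPT}.\tag{8}$$

*The recorded gains.* Define $g_{c_j}(z)=\mu_j$ for $z\in[z_j,z_j+h)$. Each $g_c$ is a nonincreasing step function on $[0,y_c)$ with $(1-z)g_c(z)\ge\lambda$. Put

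$$a(\tau)=\sum_c\int_0^{\min(y_c,\tau)}g_c(z)\,dz,\qquad\sigma=\bar F(y)-a(1).$$

Thus $\sigma$ is the utility gained beyond the recorded values. By (5), the difference $\bar F(y^j)-h\sum_{i\le j}\mu_i$ is nondecreasing in $j$, so it never exceeds $\sigma$.

Given $t\ge\lambda$, let $j$ be the first step with $I_j\le t$. All earlier steps are counted in full in $A(t)$, so $\bar F(y^{j-1})\le A(t)+\sigma$. By (7), Lemma 9 applies with $U=\mathrm{OPT}-\sigma-3\xi$. Therefore

$$\sum_c\int_0^{y_c}g_c\kappa\ge\rho(\mathrm{OPT}-\sigma-3\xi)-\lambda\eta k.\tag{9}$$

*The acyclic score.* We now recover the term $\rho\sigma$ lost in (9). Fix a grid point $\tau$. The path $y^j\wedge\tau$ runs from $0$ to $y\wedge\tau$ and moves exactly at the steps with $z_j<\tau$. By (5),

$$\bar F(y\wedge\tau)\ge a(\tau).$$

The coordinatewise maximum of $y^j$ and $y\wedge\tau$ runs from $y\wedge\tau$ to $y$ and moves exactly at the other steps. It dominates $y^j$, so (6) gives

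$$\bar F(y)-\bar F(y\wedge\tau)\le\alpha\big(a(1)-a(\tau)\big)+2\xi.$$

Rounding an arbitrary $\tau$ down to the grid does not increase $\bar F(y\wedge\tau)$, and changes $a(\tau)$ by at most $h|\mathcal C|M=\xi/\alpha$. So for all $\tau\in[0,1]$,

$$\bar F(y\wedge\tau)\ge a(\tau)-\xi,\tag{10}$$

$$\bar F(y\wedge\tau)\ge a(\tau)+\sigma-(\alpha-1)\big(a(1)-a(\tau)\big)-3\xi.\tag{11}$$

Exchanging the order of integration shows that

$$\int_0^1a(\tau)\,d\tau=\sum_c\int_0^{y_c}(1-z)g_c(z)\,dz,\qquad\int_\theta^1\big(a(1)-a(\tau)\big)\,d\tau=\sum_c\int_0^{y_c}(z-\theta)_+\,g_c(z)\,dz.$$

Integrate (10) over $[0,\theta]$ and (11) over $[\theta,1]$, an interval of length $\rho$. Together with (9), this gives

$$\Gamma(y)\ge\sum_c\int_0^{y_c}g_c\kappa+\rho\sigma-3\xi\ge\rho\,\mathrm{OPT}-\lambda\eta k-5\xi.$$

Integrating (10) over all of $[0,1]$ also gives $\Gamma(y)\ge\lambda(1-\eta)k-\xi$. Averaging these two bounds with weights $1-\eta$ and $\eta$ eliminates $\lambda$:

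$$\Gamma(y)\ge(1-\eta)\rho\,\mathrm{OPT}-5\xi\ge(\rho-6\eta)\,\mathrm{OPT}.\tag{12}$$

*The limit on regulators.* Let $\mathbf R$ be the sampled set before its size is checked. Adding elements one at a time shows that $F(\mathbf B\cup\mathbf T)-F(\mathbf T)\le\alpha F(\mathbf B)$ for all $\mathbf B,\mathbf T$. If $|\mathbf R|>k$, splitting $\mathbf R$ into $\lceil|\mathbf R|/k\rceil$ blocks of size at most $k$ therefore gives $F(\mathbf R)\le2\alpha(|\mathbf R|/k)\mathrm{OPT}$. Since $\mathbb E|\mathbf R|=(1-\eta)k$, the Chernoff bound gives

$$\Pr(|\mathbf R|\ge k)\le e^{k(\eta+\ln(1-\eta))}\le e^{-\eta^2k/2}\le\frac\eta{2\alpha}.$$

By independence,

$$\mathbb E\big[|\mathbf R|\,\mathbf 1[|\mathbf R|>k]\big]=\sum_cy_c\Pr(|\mathbf R\setminus\{c\}|\ge k)\le k\Pr(|\mathbf R|\ge k).$$

So discarding oversized sets costs at most $\eta\,\mathrm{OPT}$ in expected utility. The same bound holds for the score, which is at most $F(\mathbf R)$.

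Finally, all outputs have nonnegative score and utility, so the event of an inaccurate estimate lowers each ratio by at most $\eta$. The theorem follows from (8), (12), Lemma 5 and $8\eta\le\varepsilon$, with the running time established next. ∎

### 3.2 Implementation

To estimate $\partial_c\bar F(x)$, we average $s$ fresh independent samples of $F(c\mid\mathbf R(x)\setminus\{c\})$. Each sample lies in $[0,\alpha M]$. By Hoeffding's inequality, the error exceeds $hM$ with probability at most $2e^{-2sh^2/\alpha^2}$, conditionally on the past. There are $E=N|\mathcal C|(1+1/h)$ estimates, so

$$s=\left\lceil\frac{\alpha^2}{2h^2}\ln\frac{2E}\eta\right\rceil$$

makes all of them accurate with probability at least $1-\eta$.

For $k\ge k_0$, the number of evaluations of the functions $f_X$ is thus polynomial in $n$, $\alpha$ and $1/\varepsilon$. For $k<k_0$, we enumerate at most $(n+1)^{k_0}$ sets. Each evaluation of $f_X$ examines at most $(n+1)^d$ parent sets.

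Since scores lie in $[0,\mathrm{OPT}]$, a run scores at least $(\rho-2\varepsilon)\mathrm{OPT}$ with probability at least $\varepsilon$. The best of $\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$ runs therefore does so with probability at least $1-\delta$.

## 4. Lower Bounds

We evaluate the guarantee against three limits: what can be recovered from the output of MinReg, what any acyclic graph can score, and what can be computed efficiently.

Two of the constructions share a gadget. Put $\psi(0)=0$ and $\psi(j)=1+\alpha(j-1)$ for $j\ge1$. For $J\subseteq[\ell]=\{1,\dots,\ell\}$,

$$\psi(|J|)=\sum_{j=1}^\ell\mathbf 1[j\in J]+(\alpha-1)\sum_{j=2}^\ell\mathbf 1\big[j\in J\text{ and }J\cap[j-1]\ne\emptyset\big].\tag{13}$$

Call the conditions in (13) *rules*. Each rule is monotone in $J$, and when it holds, at most two elements of $J$ witness it. The coefficients of the rules sum to $\psi(\ell)$.

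### 4.1 Removing Cycles after MinReg

**Theorem 4.1:** For every $\alpha\ge1$ and even $k$, there is an $\alpha$-modular instance with $d=2$ in which a legal graph scores $1+\alpha(k-1)$, while MinReg may choose regulators on which every legal graph scores at most $k/2$.

**Proof:** Let $\mathcal C$ be the disjoint union of sets $\mathbf O$ and $\mathbf Z$ of size $k$. Pair up the members of $\mathbf Z$. Each scores 1 if its partner is among its parents, and 0 otherwise. Members of $\mathbf O$ score 0. Identify $\mathbf O$ with $[k]$, and add one non-candidate target for each rule in (13). It scores the coefficient of the rule if its parents in $\mathbf O$ satisfy the rule, and 0 otherwise. Then

$$F(\mathbf R)=|\mathbf R\cap\mathbf Z|+\psi(|\mathbf R\cap\mathbf O|).$$

All marginals of new elements lie in $[1,\alpha]$, so $F$ is $\alpha$-modular. They all equal 1 while $\mathbf R\subseteq\mathbf Z$, so MinReg may choose $\mathbf Z$. Each pair then contributes at most 1 to an acyclic graph. The set $\mathbf O$ supports a legal graph of score $\psi(k)$. ∎

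An arbitrarily small increase in the scores of $\mathbf Z$ forces this choice. The resulting factor tends to $2\alpha$ as $k$ grows. For $\alpha>1$, the factor $\alpha+1$ therefore fails for MinReg once acyclicity is required.

### 4.2 The Cost of Acyclicity

**Theorem 4.2:** For every $\alpha\ge1$ and $\varepsilon>0$, there is an $\alpha$-modular instance in which every legal graph scores at most $\big(\frac1{1+\sqrt\alpha}+\varepsilon\big)\mathrm{OPT}$.

**Proof:** Take $\mathcal C=\mathcal X$, $k=n$ and $d=n-1$. Put $r=1/(1+\sqrt\alpha)$, and let $Score(X;\mathbf P)=g(|\mathbf P|)$, where

$$g(j)=j+(\alpha-1)\big(j-(1-r)n\big)_+.$$

A set of size $j$ has utility $jg(j-1)+(n-j)g(j)$. Adding an element to it gains

$$j\big(g(j)-g(j-1)\big)+(n-j-1)\big(g(j+1)-g(j)\big)\in[\,n-1,\ \alpha(n-1)\,].$$

So $F$ is $\alpha$-modular. A topological ordering shows that an acyclic graph scores at most $\sum_{j=0}^{n-1}g(j)$, whereas $\mathrm{OPT}=ng(n-1)$. As $n\to\infty$, the quotient tends to

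$$\frac{1+(\alpha-1)r^2}{2\,(1+(\alpha-1)r)}=r.\qquad∎$$

### 4.3 Computational Hardness

The next reduction adapts that of Feige (1998) for maximum coverage. The gadget (13) supplies the synergy while using only two parents per target.

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). An instance is a biregular bipartite graph with sides $\mathcal U,\mathcal V$ and a map $\pi_e:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. For every $\delta>0$ there are fixed alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges.

**Theorem 4.3:** Fix a rational $\alpha\ge1$, $d\ge2$ and $0<\varepsilon<e^{-1/\alpha}$. It is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\le1-e^{-1/\alpha}+\varepsilon$, even when $F$ is $\alpha$-modular and the best legal graph scores exactly OPT.

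**Proof:** Let $\mathcal C=\mathcal U\times\Sigma$ and $k=|\mathcal U|$, and fix an integer $\ell\ge2$. A random *test* consists of a uniform vertex $v\in\mathcal V$ and $\ell$ independent uniform edges $e_j=(u_j,v)$ at $v$. Given a test, a candidate $(u,s)$ *hits* the cell $(j,\beta)\in[\ell]\times\Sigma'$ if $u=u_j$ and $\pi_{e_j}(s)=\beta$. Let $J_\beta(\mathbf R)$ be the set of $j$ such that some member of $\mathbf R$ hits $(j,\beta)$.

Independently for each $\beta$, draw a rule from (13), with probability equal to its coefficient divided by $\psi(\ell)$. Create one non-candidate target for each outcome of the test and the rules. Its score on $\mathbf P$ is the probability of that outcome if some $J_\beta(\mathbf P)$ satisfies the rule drawn for $\beta$, and 0 otherwise. There are polynomially many targets. Candidates score 0 and need no parents, so the best legal graph scores OPT.

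Two candidates suffice to witness a rule, and hence

$$F(\mathbf R)=\mathbb E_{\text{test}}\Big[1-\prod_{\beta\in\Sigma'}\Big(1-\frac{\psi(|J_\beta(\mathbf R)|)}{\psi(\ell)}\Big)\Big].\tag{14}$$

Regard the bracket as a function of the set of cells hit. The marginal of a new cell $(j,\beta)$ is a number in $[1,\alpha]$, divided by $\psi(\ell)$, times the product over $\beta'\ne\beta$. That product is nonnegative and nonincreasing in the set of cells, so the bracket is $\alpha$-modular on cells. Adding the cells hit by a candidate one at a time, and then averaging over tests, shows that $F$ is $\alpha$-modular.

If a labeling satisfies every edge, choose the $k$ candidates given by its labels on $\mathcal U$. In each test $J_\beta=[\ell]$ for the label $\beta$ of $v$, so $\mathrm{OPT}=1$.

Otherwise, let $|\mathbf R|\le k$ and define the lists $\mathbf R_u=\{s:(u,s)\in\mathbf R\}$. Each $u_j$ is uniform, so $\mathbb E|\mathbf R_{u_j}|\le1$. For any $B\ge1$, some list in the test has size greater than $B$ with probability at most $\ell/B$.

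Fix $i\ne j$. Let $\omega$ be the probability that $\mathbf R_{u_i}$ and $\mathbf R_{u_j}$ both have size at most $B$ and their images under $\pi_{e_i}$ and $\pi_{e_j}$ intersect. Label each $u$ by a random member of its list. Label each $v$ by choosing a random incident edge and projecting a fresh random member of the list at its other end. Use arbitrary labels where a list is empty. This satisfies an expected fraction at least $\omega/B^2$ of the edges, so $\omega\le B^2\delta$.

Thus, except with probability $\ell/B+\ell^2B^2\delta$, every $J_\beta(\mathbf R)$ has at most one element. In that event the bracket in (14) is at most $1-(1-1/\psi(\ell))^S$, where $S=\sum_j|\mathbf R_{u_j}|$. Since $\mathbb E S\le\ell$, Jensen's inequality gives

$$F(\mathbf R)\le1-\Big(1-\frac1{\psi(\ell)}\Big)^{\ell}+\frac\ell B+\ell^2B^2\delta.$$

As $\ell\to\infty$, the power tends to $e^{-1/\alpha}$. Choosing $\ell$, then $B$, then $\delta$ completes the proof. ∎

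A polynomial time randomized algorithm with expected ratio $1-e^{-1/\alpha}+2\varepsilon$ would certify the first case with probability at least $\varepsilon$, giving NP = RP. Since $1/(1-e^{-1/\alpha})>\alpha+\frac12$, Lemma 7 places our factor within $1/(2\alpha)$ of this barrier. Irrational values of $\alpha$ follow by rational approximation from below.

## 5. Discussion and Conclusions

We have shown that $\alpha$-modularity of the total utility suffices to approximate an actual Bayesian network. The guarantee on the utility in Theorem 3.1 is the best possible unless NP = RP. The guarantee on the acyclic score is optimal at $\alpha=1$, within 0.2% of optimal at $\alpha=1.2$, and within a multiplicative $1+O(\alpha^{-2})$ of the hardness threshold as $\alpha$ grows.

These are worst case results, and we have not run the algorithm on expression data. It is considerably slower than MinReg, and the constants in our rounding argument send moderate values of $k$ to the enumeration branch. Our lower bounds use general score tables rather than scores computed from samples, and Theorem 4.2 uses a large indegree.

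The exact ratio for acyclic networks remains open when $\alpha>1$. Unless NP = RP, it lies between $\rho(\alpha)$ and $\min\{1/(1+\sqrt\alpha),\,1-e^{-1/\alpha}\}$. For $\alpha$ near 1, a higher ratio may also be attainable relative to the best legal graph, since Theorem 4.2 concerns only the stronger benchmark OPT.
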